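# A Rank Criterion for Deterministic Decentralized Abstractions of Underactuated Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when coupled agents with few, bounded inputs admit deterministic finite abstractions built from local information. The agents are smooth and control-affine, are of finitely many types, have compact workspaces, and interact over graphs of bounded degree. Under a local rank condition on Lie brackets of length at most $r$, we construct for each agent a deterministic transition system that involves only agents within $r$ hops and whose size is independent of the number of agents. The composition is correct, and over a finite horizon it approximates every trajectory that keeps a margin from the workspace boundary. No stability, small-gain or matching assumption is made, and the input bound may be arbitrarily small. For an analytic network, the rank condition is also necessary for arbitrarily fine robust grid abstractions. With one nonvanishing input field per agent, it holds after almost every polynomial perturbation, of an explicit degree, of the agents' own dynamics. Finally, for each $r\ge2$ we give a network that satisfies the condition and for which, under a small input bound, no fine discretization can use fewer than $r$ hops.

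## 1 Introduction

A finite abstraction turns planning for a continuous system into a search on a graph. Two properties make this attractive for a multi-agent system. The abstraction should be *deterministic*, so that a plan is a path and not a strategy in a game. It should also be *decentralized*, so that the model of an agent does not grow with the network. These properties conflict, because the uncertainty inside each cell is passed to the neighbors and is amplified around the cycles of the network.

For a single plant, abstractions have been derived from stabilizability [4] and from the lattice structure of chained systems with quantized inputs [5]. Stability assumptions can be dropped if nondeterminism is accepted [6], also in a compositional setting [7]. Other results concern stabilizable linear networks [8], cascades of feedback linearizable systems [9] and monotone systems [10]. A further group relies on incremental stability together with compatibility conditions such as small gain [11, 12, 13].

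The closest work is that of Boskos and Dimarogonas [1, 2]. They obtain deterministic decentralized abstractions for any interconnection, any coupling strength and any positive input bound. In [3] they let each model depend on agents several hops away, and call this number of hops the degree of decentralization. Their agents are fully actuated single integrators, $\dot x_i=f_i+v_i$, and the input cancels the uncertain part of the coupling at every instant. Higher-order agents are left open in [1]. Instantaneous cancellation is impossible as soon as the coupling acts in a direction that is not actuated.

This paper identifies what replaces full actuation. For smooth control-affine agents of finitely many types, with compact workspaces and graphs of bounded degree, we prove the following.

1. A local rank condition of order $r$ yields deterministic abstractions of degree $r$, uniformly in the network size (Theorem 1). They are correct, and approximately complete over finite horizons (Theorem 5).
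2. For an analytic network, the rank condition is necessary and sufficient for arbitrarily fine robust grid abstractions (Theorem 2).
3. The condition is generic when each agent has one nonvanishing input field, whatever its state dimension and couplings. It is also generic when actuated agents occur only within a bounded number of hops of every agent, provided nearby agents are perturbed independently (Theorem 3).
4. The degree $r$ cannot be lowered in general, whatever the shape of the cells and even if the transitions are executed by a central controller (Theorem 4). In particular, the neighbor-only models of [1] do not exist at fine scales for some networks of weakly actuated Brockett integrators.

In our construction, agents take turns performing a short maneuver that is known in advance. Its effect on the network is far larger than a cell, but it is predictable and is included in the discrete model. The maneuver is then deformed so that one agent is displaced in a chosen direction while all others are unaffected to the relevant order. The price is cooperation: the transition of an agent relies on the agents within $r-1$ hops following their control laws. For $r=1$ no cooperation is needed, as in [1].

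The tools are classical. Steering around a nonconstant reference input is the idea of Coron's return method [14]. Input design in a free nilpotent group follows [15, 16]. The rank condition is a localized form of strong accessibility [17], and the genericity proof is a transversality argument in the spirit of Lobry [18].

## 2 Preliminaries and Notation

We write $|\cdot|$ for the maximum norm. The network is a directed graph on $\mathcal N=\{1,\dots,N\}$, with an edge from $j$ to $i$ when $j$ belongs to the ordered neighbor set $\mathcal N_i\subset\mathcal N\setminus\{i\}$. The set $\bar{\mathcal N}_i^k$ consists of $i$ and the agents from which a directed path of length at most $k$ leads to $i$. The ball of radius $k$ about $i$ in the underlying undirected graph is $\mathcal B_i^k$. The map $\iota_i:\mathbb R^n\to\mathbb R^{Nn}$ inserts a vector in block $i$.

Vector fields act on functions as derivations, and $\mathrm{ad}_XY=[X,Y]=XY-YX$. A set of fields is *bracket generating of step at most $s$* on a set if their brackets of length at most $s$ span the whole space at each of its points.

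We use a drift letter $a_0$ and input letters $(j,\alpha)$, where $j\in\mathcal N$ and $1\le\alpha\le m$. For a set $\mathcal T$ of agents, $\mathbb A_r(\mathcal T)$ is the associative algebra generated by $a_0$ and the input letters of $\mathcal T$, with words longer than $r$ set to zero. Its norm $\|\cdot\|$ is the sum of the absolute values of the coefficients. The subspace $\mathfrak l_r(\mathcal T)$ is spanned by the input letters and all iterated commutators of letters. Every word that occurs in an element of $\mathfrak l_r(\mathcal T)$ contains an input letter.

For an input $\mathbf v$ on $[0,h]$, put $v_{a_0}=1$. For a word $I=b_1\cdots b_k$, define
$$\Sigma_I(\mathbf v)=\int_{0<t_1<\dots<t_k<h}v_{b_1}(t_1)\cdots v_{b_k}(t_k)\,dt .$$
The *signature* of the input is $\Sigma(\mathbf v)=\sum_{|I|\le r}\Sigma_I(\mathbf v)I$, where the empty word has coefficient one.

## 3 Problem Formulation

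The agents evolve according to
$$\dot x_i=f_i(x_i,\mathbf x_j)+g_i(x_i)v_i,\qquad x_i\in\mathbb R^n,\quad v_i\in\mathbb R^m, \tag{1}$$
where $\mathbf x_j$ lists the states of the neighbors of $i$. An input is admissible if it is measurable and $|v_i(t)|\le v_{\max}$, with $v_{\max}>0$. Some or all columns of $g_i$ may vanish. Agent $i$ has a nonempty compact workspace $D_i$, and $D=\prod_iD_i$. For a forward complete network, $D_i$ can be an overapproximation of the reachable set over a horizon, as in [1].

**Assumption 1 (Network Family).** We are given a set of networks of the form (1). Their underlying graphs have degree at most $\Delta$, and each triple $(f_i,g_i,D_i)$ belongs to a fixed finite list of *types*, with $f_i$ and $g_i$ of class $C^\infty$.

A single smooth network is such a family. A constant is *uniform* if it is the same for all networks and agents of the family.

A *discretization* consists of a time step $\delta t$ and, for each agent, a nonempty action set $W_i$ and cells $S_l^i\subset\mathbb R^n$ that cover $D_i$. A cell configuration $\mathbf l=(l_1,\dots,l_N)$ is *admissible* if each $S^i_{l_i}$ meets $D_i$.

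**Definition 1 (Well-Posed Discretizations).** A discretization is *well posed of degree $k$* if there are successor maps $l_i'=\mathrm{Post}_i(\mathbf l,\mathbf w)$, defined for all admissible $\mathbf l$ and all $\mathbf w\in\prod_iW_i$, with two properties.

(i) $\mathrm{Post}_i$ depends only on the cells and actions of the agents in $\bar{\mathcal N}_i^k$.

(ii) From each $\mathbf x(0)\in\prod_iS^i_{l_i}$, some admissible input achieves $x_i(\delta t)\in S^i_{l_i'}$ for all $i$.

In a *grid discretization* the cells are the half-open cubes of a grid of side $d$, with centers $\hat x_l$. It is *robustly* well posed if (ii) holds with $|x_i(\delta t)-\hat x_{l_i'}|\le d/8$.

The definition does not restrict how the input is computed, which strengthens the two negative results. The inputs that we construct use local information only.

**Problem Formulation.** *Determine which networks (1) have arbitrarily fine robustly well-posed grid discretizations, and which degree is needed. Construct them with uniform parameters and local control laws, so that every discrete path is realized by (1) and the trajectories of (1) are approximated by discrete paths.*

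## 4 Rank Condition and Transition Design

### 4.1 The Local Rank Condition

Let $X_{a_0}=F=(f_1,\dots,f_N)$, and let $X_{(j,\alpha)}=G_{j\alpha}$ be column $\alpha$ of $g_j$, placed in block $j$. For a word put $X_{b_1\cdots b_k}=X_{b_1}\cdots X_{b_k}$, and extend linearly. If $Y\in\mathfrak l_r(\mathcal T)$, then $X_Y$ is a vector field on $\mathbb R^{Nn}$.

**Definition 2 (Rank Condition).** A family satisfies $\mathrm{RC}(r,\rho)$ if, for each network, agent $i$ and $\mathbf x\in D$,
$$\iota_i\mathbb R^n\subset\{X_Y(\mathbf x):Y\in\mathfrak l_r(\mathcal B_i^\rho)\}.$$

We call $\mathcal B_i^\rho$ the *team* of $i$. The condition says that the team's brackets can move agent $i$ in any direction without moving the other agents. When $\rho=0$, each agent is its own team.

In this section and in the proofs of Theorems 1 and 5, trajectories start within distance one of $D$ and run for one short step at a time. We may therefore cut off the finitely many types outside a large ball, and assume that they are bounded together with each of their derivatives. The letter $C$ denotes uniform constants that do not depend on $d$ or $\delta t$.

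The following three lemmas are proved in the Appendix.

**Lemma 1 (Local Expansion).** The function $X_Ix_i$ depends only on the states in $\bar{\mathcal N}_i^{|I|}$. It vanishes unless all input letters of $I$ belong to agents in $\bar{\mathcal N}_i^{|I|-1}$. For $1\le|I|\le r+1$ it is uniformly bounded and uniformly Lipschitz. For every admissible input on $[0,h]$,
$$\Big|x_i(h)-\sum_{|I|\le r}\Sigma_I(\mathbf v)\,(X_Ix_i)(\mathbf x(0))\Big|\le Ch^{r+1}. \tag{2}$$

**Lemma 2 (Deformable Maneuvers).** There is a uniform $\varepsilon_0\in(0,1]$ with the following property. For each agent $i$, each $h\in(0,1]$ and each $Y\in\mathfrak l_r(\mathcal B_i^\rho)$ with $\|Y\|\le\varepsilon_0h^r$, the team of $i$ has a piecewise constant admissible input $u^i_{h,Y}$ on $[0,h]$ such that
$$\|\Sigma(u^i_{h,Y})-\Sigma(u^i_{h,0})-Y\|\le Ch^{r+1}. \tag{3}$$

Set $R=\rho+2r$ and $\nu=(\Delta+1)^{2R}$.

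**Lemma 3 (Local Coefficients).** Under $\mathrm{RC}(r,\rho)$ there is a uniform $K\ge1$ with the following property. For each $i$, $\bar{\mathbf x}\in D$ and $e\in\mathbb R^n$, there is $Y\in\mathfrak l_r(\mathcal B_i^\rho)$ such that
$$\|Y\|\le K|e|,\qquad |X_Y(\bar{\mathbf x})-\iota_ie|\le\frac{|e|}{16\nu}. \tag{4}$$
It depends only on $e$ and on the components of $\bar{\mathbf x}$ in $\mathcal B_i^R$. The blocks of $X_Y$ outside $\mathcal B_i^R$ vanish.

### 4.2 Control Laws for the Transitions

Since $|\mathcal B_i^{2R}|\le\nu$, we can color the agents greedily with $\nu$ colors so that agents of equal color have disjoint balls $\mathcal B_i^R$.

Fix $\lambda\in[0,1)$, the fraction of each step that is spent on the chosen action. Divide $[\lambda\delta t,\delta t]$ into $\nu$ slots of length
$$h=(1-\lambda)\delta t/\nu .$$
We use a grid of side $d\le1$ and the action sets $W_i=\{-v_{\max},v_{\max}\}^m$.

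The *nominal input* $\mathbf v^0$ equals $\mathbf w$ on $[0,\lambda\delta t)$. In slot $\kappa$, the team of each agent $i$ of color $\kappa$ applies $u^i_{h,0}$, and all other agents apply zero. Thus $v_j^0$ depends only on $w_j$ and on the fixed coloring.

Let $\hat{\mathbf x}=(\hat x_{l_1},\dots,\hat x_{l_N})$, and define
$$\chi_i=\sum_{|I|\le r}\Sigma_I(\mathbf v^0)(X_Ix_i)(\hat{\mathbf x}),\qquad \mathrm{Post}_i(\mathbf l,\mathbf w)=\text{the cell that contains }\chi_i. \tag{5}$$
By Lemma 1, this successor depends only on the cells in $\bar{\mathcal N}_i^r$ and the actions in $\bar{\mathcal N}_i^{r-1}$.

At the start of the step, agent $i$ measures its state and computes the offset
$$e_i=(\hat x_{l_i'}-\chi_i)-(x_i(0)-\hat x_{l_i}),\qquad |e_i|\le d. \tag{6}$$
Fix in advance a point of $D_j$ in each cell that meets $D_j$, and let $\bar{\mathbf x}$ collect these points for the configuration $\mathbf l$. Let $Y_i$ be given by Lemma 3 for $\bar{\mathbf x}$ and $e_i$.

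The *applied input* is the nominal input with each $u^i_{h,0}$ replaced by $u^i_{h,Y_i}$. The input of agent $j$ therefore uses one sample of the states in $\mathcal B_j^\rho$, and the cells and actions in $\mathcal B_j^{\rho+R}$.

## 5 Well-Posed Decentralized Abstractions

### 5.1 Space and Time Discretizations

**Theorem 1 (Sufficiency).** Let a family satisfy Assumption 1 and $\mathrm{RC}(r,\rho)$, and let $v_{\max}>0$ and $\lambda\in[0,1)$. There are uniform constants $c_1,c_2,\delta_0>0$, with $c_1\delta_0\le c_2$, such that whenever
$$0<\delta t\le\delta_0,\qquad c_1\delta t^{\,r+1}\le d\le c_2\delta t^{\,r}, \tag{7}$$
the grid discretization with successors (5) is robustly well posed of degree $r$. The transitions are realized by the control laws of Section 4.2. The transition of agent $i$ remains valid if the agents outside $\bar{\mathcal N}_i^{r-1}$ apply arbitrary admissible inputs.

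**Proof.** Take $c_2=\varepsilon_0((1-\lambda)/\nu)^r/K$ and $\delta_0\le1$. Then $d\le\delta t^r$ and $\|Y_i\|\le Kd\le\varepsilon_0h^r$, so the applied input is defined and admissible. During the step, the solution stays within $C\delta t$ of $\bar{\mathbf x}$.

*One slot.* Let $\Phi_\kappa$ and $\Phi^0_\kappa$ be the flow maps of slot $\kappa$ under the applied and nominal inputs. Let $\mathbf y$ be the actual state at the start of the slot, and let $\mathcal C_\kappa$ be the set of agents of color $\kappa$.

Consider any agent $j$. If the team of $i$ meets $\bar{\mathcal N}_j^{r-1}$, then $j\in\mathcal B_i^R$. Hence the expansion (2) of $x_j$ over the slot involves at most one active team. Subtracting the expansions for the two inputs and using (3), we obtain
$$\Big|\Phi_\kappa(\mathbf y)-\Phi_\kappa^0(\mathbf y)-\sum_{i\in\mathcal C_\kappa}X_{Y_i}(\mathbf y)\Big|\le C\delta t^{r+1}.$$
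Moreover,
$$|X_{Y_i}(\mathbf y)-X_{Y_i}(\bar{\mathbf x})|\le C\|Y_i\|\delta t\le C\delta t^{r+1}.$$
The fields $X_{Y_i}$, $i\in\mathcal C_\kappa$, occupy disjoint blocks. So (4) gives
$$\Big|\Phi_\kappa(\mathbf y)-\Phi_\kappa^0(\mathbf y)-\sum_{i\in\mathcal C_\kappa}\iota_ie_i\Big|\le\frac d{16\nu}+C\delta t^{r+1}. \tag{8}$$

*The whole step.* The right-hand side of (1) is uniformly Lipschitz in the maximum norm. By Gronwall's inequality, the flow $\Phi$ of a fixed admissible input over a time at most $\delta t$ satisfies
$$|\Phi(\mathbf y)-\Phi(\mathbf y')-(\mathbf y-\mathbf y')|\le C\delta t\,|\mathbf y-\mathbf y'|. \tag{9}$$

Let $\mathbf x^0(\cdot)$ be the solution from $\hat{\mathbf x}$ under the nominal input. Let $\zeta_\kappa$ be the value of $\mathbf x-\mathbf x^0$ at time $\lambda\delta t+\kappa h$. By (9),
$$|\zeta_0-(\mathbf x(0)-\hat{\mathbf x})|\le C\delta t^{r+1}.$$
By (8) and (9),
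$$\Big|\zeta_\kappa-\zeta_{\kappa-1}-\sum_{i\in\mathcal C_\kappa}\iota_ie_i\Big|\le\frac d{16\nu}+C\delta t^{r+1}+C\delta t\,|\zeta_{\kappa-1}|.$$
Since $\nu$ is uniform, induction gives $|\zeta_\kappa|\le C\delta t^r$ for all $\kappa$.

We now sum over the slots. Each agent has exactly one color, and $|x_i^0(\delta t)-\chi_i|\le C\delta t^{r+1}$ by (2). Together with (6), this yields
$$|x_i(\delta t)-\hat x_{l_i'}|\le d/16+C\delta t^{r+1}.$$

By Lemma 1, changing the inputs outside $\bar{\mathcal N}_i^{r-1}$ changes $x_i(\delta t)$ by at most $C\delta t^{r+1}$. The last estimate therefore persists, with a larger constant $C$. Take $c_1=16C$, and reduce $\delta_0$ so that $c_1\delta_0\le c_2$. ∎

The *individual transition system* of agent $i$ has as states the cubes that meet $D_i$ and their successors. Its transitions are given by (5). For $d=c_2\delta t^r$ it has $O(\delta t^{-rn})$ states, and the size of its transition table is bounded independently of $N$.

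Fully actuated agents satisfy $\mathrm{RC}(1,0)$. The successor then depends on the neighbors' cells and on the agent's own action, and is reached whatever the neighbors do. This is the structure obtained in [1].

**Theorem 2 (Characterization for Analytic Networks).** Consider one network with real analytic $f_i$ and $g_i$, and any $v_{\max}>0$. The following are equivalent.

(i) $\mathrm{RC}(r,\rho)$ holds for some $r$ and $\rho$.

(ii) There are robustly well-posed grid discretizations, of unrestricted degree, along a sequence $(d,\delta t)\to(0,0)$.

**Proof.** Theorem 1 shows that (i) implies (ii).

Assume (ii). It suffices to show that the fields $X_Y$, with $Y\in\mathfrak l_r(\mathcal N)$ and $r\ge1$, span $\mathbb R^{Nn}$ at each point of $D$. Compactness then provides a common $r$. Since different connected components do not interact, $\mathrm{RC}(r,N)$ follows.

Suppose that they do not span at $\mathbf x_0\in D$. Then the Lie algebra generated by $\partial_t+F$ and the $G_{j\alpha}$ on $\mathbb R\times\mathbb R^{Nn}$ does not have full rank at $(0,\mathbf x_0)$. Nagano's theorem [19] states that a Lie algebra of analytic vector fields has an integral manifold through every point. Hence these fields are tangent to a local submanifold $\{\psi=0\}$ through $(0,\mathbf x_0)$, where $\psi$ is a submersion into a space of positive dimension.

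Let $M=\partial_{\mathbf x}\psi(0,\mathbf x_0)$. Then $M\ne0$, because otherwise the tangency of $\partial_t+F$ would give $\partial_t\psi(0,\mathbf x_0)=0$ as well.

By tangency and Hadamard's lemma, $\dot\psi=A(t)\psi$ along admissible trajectories near $(0,\mathbf x_0)$, with $A$ bounded independently of the input. Thus $|\psi|$ changes during a step by a factor $1+o(1)$.

The product cube that contains $\mathbf x_0$ also contains a point $\mathbf x_1$ with $|M(\mathbf x_1-\mathbf x_0)|\ge\|M\|d/3$, where $\|M\|$ is the induced norm. The endpoints $\mathbf x_0'$ and $\mathbf x_1'$ of any two admissible trajectories from these points satisfy
$$\psi(\delta t,\mathbf x_0')=0,\qquad|\psi(\delta t,\mathbf x_1')|\ge(1-o(1))\|M\|d/3 .$$
Robust well-posedness provides trajectories with $|\mathbf x_1'-\mathbf x_0'|\le d/4$. For these, $|\psi(\delta t,\mathbf x_1')|\le(1+o(1))\|M\|d/4$, a contradiction. ∎

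### 5.2 Generic Agents

For a large network, the rank condition appears to ask a great deal of a few inputs. The next theorem shows that it is nevertheless typical, with an order that does not depend on $N$.

Call agent $i$ *actuated* if the first column of $g_i$ has no zero on $D_i$. Let $\mathcal O_i=\{i\}\cup\{j:i\in\mathcal N_j\}$, and set
$$q=n(\Delta^2+\Delta+2).$$
We add to the drift of each type $\tau$ a polynomial map $p_\tau$ of degree at most $q$. "Almost every" refers to Lebesgue measure on the coefficients, so the perturbation can be taken arbitrarily small.

**Theorem 3 (Genericity).** Let a family satisfy Assumption 1.

(i) Suppose that all agents are actuated, and let each $p_\tau$ depend only on the agent's own state. For almost every $(p_\tau)$, the perturbed family satisfies $\mathrm{RC}(q+1,0)$.

(ii) Suppose that each $\bar{\mathcal N}_i^\rho$ contains an actuated agent, and that the agents in each $\mathcal O_i$ have distinct types. Let $p_\tau$ depend on all arguments of $f_\tau$. For almost every $(p_\tau)$, the perturbed family satisfies $\mathrm{RC}(r,\rho)$ with $r=1+q+\dots+q^{\rho+1}$.

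Part (i) allows identical agents and leaves the couplings unchanged. The distinctness in (ii) can always be arranged by splitting each type into $\Delta^2+1$ copies, which are then perturbed independently.

**Proof.** Put $H_i=G_{i1}$ if $i$ is actuated. Otherwise, let $H_i$ be the first coordinate field of agent $i$. The fields
$$Z_k=\mathrm{ad}_{H_i}^kF,\qquad k=1,\dots,q,$$
take values in the space $E_i=\bigoplus_{j\in\mathcal O_i}\iota_j\mathbb R^n$, of dimension at most $n(\Delta+1)$. They depend only on the states $\mathbf y$ of the agents in $\mathcal B_i^2$, that is, on at most $n(\Delta^2+1)$ variables.

Let $\mathcal P$ be the space of perturbations. Consider
$$\Psi(\mathbf y,\eta,p)=\big(\langle\eta,Z_k(\mathbf y)\rangle\big)_{k=1}^q .$$
Here $\mathbf y$ ranges over the open set where $H_i\ne0$, and $\eta$ over the Euclidean unit sphere of $E_i$. In case (i) we also require $\eta_i\ne0$. The pair $(\mathbf y,\eta)$ ranges over a manifold of dimension at most $q-1$.

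We claim that $\partial_p\Psi$ is onto. In case (i), take $j=i$. In case (ii), take any $j$ with $\eta_j\ne0$. Vary the perturbation of the type of $j$ by a polynomial in the argument occupied by $x_i$.

This changes only block $j$ of the $Z_k$. In case (i), the reason is that a field in another block which depends only on that block commutes with $H_i$. In case (ii), no other agent in $\mathcal O_i$ has the type of $j$.

Choose local coordinates for $x_i$ in which $H_i$ is the first coordinate field. The change in $Z_k$ is then the $k$-th derivative of the added field along that coordinate. Polynomials of degree at most $q$ realize every $q$-jet, in any coordinates. These $q$ derivatives can therefore be prescribed independently, which proves the claim.

It follows that $\Psi^{-1}(0)$ is a manifold of dimension at most $\dim\mathcal P-1$. Its projection to $\mathcal P$ has measure zero. Up to relabeling, only finitely many maps $\Psi$ occur in the family. So, for almost every $p$, none of them has a zero.

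In case (i), this says that every $\eta\in E_i$ orthogonal to all the $Z_k$ has $\eta_i=0$. Hence their span contains $\iota_i\mathbb R^n$. They are brackets of length at most $q+1$ in $F$ and $G_{i1}$, which proves (i).

In case (ii), it says that the $Z_k$ span $E_i$, for each $i$ and at each $\mathbf x\in D$. Fix $\mathbf x$ and a directed path $j_0,j_1,\dots$ with $j_0$ actuated. Let $\mathcal M_s$ be the module, over germs of smooth functions at $\mathbf x$, generated by the $X_Y$ with $Y\in\mathfrak l_s(\{j_0\})$. The Leibniz rule gives
$$[\mathcal M_s,\mathcal M_{s'}]\subset\mathcal M_{s+s'},\qquad[\mathcal M_s,F]\subset\mathcal M_{s+1}.$$

If $H_j\in\mathcal M_s$, the $q$ fields $\mathrm{ad}^k_{H_j}F$ lie in $\mathcal M_{qs+1}$. They span $E_j$ near $\mathbf x$, so every smooth $E_j$-valued field lies in $\mathcal M_{qs+1}$. This includes the coordinate fields of $j$ and the field $H_{j'}$ of the next agent on the path. Since $H_{j_0}\in\mathcal M_1$, induction along paths of length at most $\rho$ proves (ii). ∎

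### 5.3 The Degree of Decentralization

In [3], a higher degree is an option that improves the model. For underactuated agents it can be unavoidable.

A Carnot group of step $r$ is a simply connected nilpotent Lie group whose Lie algebra is graded in $r$ layers and generated by the first. Its *horizontal frame* is a basis of left-invariant fields of that layer. The Brockett integrator is the simplest case, with $r=2$, and chained systems give examples for every $r\ge2$.

**Theorem 4 (Degree $r$ Is Needed).** Let $g$ be the horizontal frame of a Carnot group of dimension $n$ and step $r\ge2$, in exponential coordinates. There are $\varepsilon_*>0$ and a network of $6n+r$ agents, with $g_i=g$, polynomial $f_i$ and $D_i=[-1,1]^n$, such that:

(i) the network satisfies $\mathrm{RC}(r,0)$;

(ii) if $v_{\max}\le\varepsilon_*$, then no discretization whose time step and cell diameters are at most $\varepsilon_*$ is well posed of degree $r-1$.

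The cells in (ii) may overlap, be disconnected, differ in size and be infinite in number. The proof, given in the Appendix, has to exclude two ways of coping with missing information: correcting its effect, and absorbing that effect in wider cells.

## 6 Correctness and Exploitation

A *path* of the composed abstraction is a finite or infinite sequence $\mathbf l^0\mathbf l^1\cdots$ with $l_i^{\kappa+1}=\mathrm{Post}_i(\mathbf l^\kappa,\mathbf w^\kappa)$ for some actions $\mathbf w^\kappa$. Every configuration that has a successor in the sequence must be admissible.

**Theorem 5 (Correctness and Finite-Horizon Completeness).** Assume the hypotheses of Theorem 1, and let (7) hold.

(i) For every path and every initial state in $\mathbf l^0$, the control laws of Section 4.2 give $x_i(\kappa\delta t)\in S^i_{l_i^\kappa}$ for all $i$ and $\kappa$.

(ii) Given $T,\varepsilon>0$, there are uniform $\lambda<1$ and $\delta_1>0$ such that the following holds when $\delta t\le\delta_1$ and $T=\ell\delta t$ with $\ell$ an integer. Let $\mathbf x(\cdot)$ be a solution on $[0,T]$ under an admissible input, whose closed $\varepsilon$-neighborhood lies in $D$. Then some path of length $\ell$ has a closed-loop trajectory from $\mathbf x(0)$ that stays within $\varepsilon$ of $\mathbf x(t)$ for all $t\in[0,T]$.

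**Proof.** Part (i) follows from Theorem 1 by induction.

For (ii), let $\mathbf v$ generate $\mathbf x$. Start from the configuration that contains $\mathbf x(0)$. Give each component of $\mathbf w^\kappa$ the sign of the corresponding component of
$$\theta_\kappa=\int_0^{\kappa\delta t}\mathbf v\,dt-\delta t\sum_{\kappa'<\kappa}\mathbf w^{\kappa'},$$
with either sign at zero. By induction, $|\theta_\kappa|\le2v_{\max}\delta t$.

Let $\tilde{\mathbf v}$ and $\tilde{\mathbf x}$ be the closed-loop input and trajectory, for as long as the path is defined. The input $\tilde{\mathbf v}$ equals $\mathbf w^\kappa$ on a fraction $\lambda$ of each step. Hence, for $t\le T$,
$$\Big|\int_0^t(\tilde{\mathbf v}-\mathbf v)\Big|\le\gamma:=v_{\max}\big(4\delta t+2(1-\lambda)T\big).$$

The map $t\mapsto g_i(x_i(t))$ is uniformly bounded and Lipschitz. Integration by parts therefore bounds $\int_0^tg_i(x_i)(\tilde v_i-v_i)$ by $C(1+T)\gamma$. Gronwall's inequality gives
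$$|\tilde{\mathbf x}(t)-\mathbf x(t)|\le C(1+T)e^{CT}\gamma,$$
where $C$ does not depend on $\lambda$.

Choose $\lambda$ and then $\delta_1$ so that this bound is below $\varepsilon$. Then $\tilde{\mathbf x}$ stays in $D$. Every configuration reached is admissible, so the path continues for $\ell$ steps. ∎

The abstractions can be used as follows.

*Step 1.* Verify the rank condition on the finitely many local neighborhoods, and color the agents.

*Step 2.* Choose $\lambda$, $\delta t$ and $d$, and form the successor maps (5).

*Step 3.* Find a path that satisfies the specification.

*Step 4.* During execution, compute the offsets (6) and apply the deformed maneuvers.

If Step 3 fails, part (ii) gives information about the continuous system. For example, suppose that no path from the initial configuration has its cells inside prescribed regions at prescribed sampling times. Then no trajectory as in (ii) visits those regions at those times with margin $\varepsilon+d$.

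## 7 Examples

For several standard models, the rank condition holds without any perturbation. Let the state of each agent consist of levels $x_i^1,\dots,x_i^k$, the first $k-1$ of which lie in $\mathbb R^m$. With $x_i^0=v_i$, consider
$$\dot x_i^\kappa=x_i^{\kappa-1}+\phi_i^\kappa\quad(\kappa<k),\qquad \dot x_i^k=\tilde g_i(x_i^k)\,x_i^{k-1}+\phi_i^k. \tag{10}$$
Here $\phi_i^\kappa$ is any smooth function of the levels $\kappa,\dots,k$ of agent $i$ and its neighbors. Related triangular couplings are used for distributed flatness-based control in [20].

**Proposition 1 (Higher-Order and Nonholonomic Agents).** Suppose that the columns of each $\tilde g_i$ are bracket generating of step at most $s$ on the workspace. Then (10) satisfies $\mathrm{RC}(r,(k-1)(r-1))$ with $r=ks$.

**Proof.** Put $U^1_{i\alpha}=G_{i\alpha}$ and $U^{\kappa+1}_{i\alpha}=[U^\kappa_{i\alpha},F]$. By induction, $U^\kappa_{i\alpha}$ vanishes above level $\kappa$. At level $\kappa$ it is nonzero only in block $i$. There it equals the $\alpha$-th unit vector if $\kappa<k$, and column $\alpha$ of $\tilde g_i(x_i^k)$ if $\kappa=k$.

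The top-level components of the $U^k_{i\alpha}$ depend only on top-level variables. Their brackets of length at most $s$ therefore match any prescribed top-level vector of agent $i$. These brackets have length at most $r$ in the original fields.

By Lemma 1, the remaining mismatch lies in the lower levels of $\mathcal B_i^{r-1}$. Remove it level by level with the fields $U^\kappa_{j\alpha}$, for $\kappa=k-1,\dots,1$. Each round enlarges the support by at most $r-1$ hops. ∎

The case $k=1$ covers bracket-generating agents with *arbitrary* smooth couplings. For instance, unicycles satisfy $\mathrm{RC}(2,0)$ even when the coupling pushes them sideways. Conversely, Theorem 2 applied with $F=0$ shows that bracket generation is necessary if an analytic $g$ is to admit arbitrarily fine robust grid abstractions for all couplings.

The case $k=2$ covers agents whose accelerations depend arbitrarily on the positions and velocities of their neighbors. It gives $r=2$ for double integrators and $r=4$ for acceleration-controlled unicycles.

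*Sparse actuation.* Consider the Lorenz-96 ring with $N\ge4$,
$$\dot x_i=(x_{i+1}-x_{i-2})x_{i-1}-x_i+\phi+g_iv_i,$$
where $\phi$ is constant and $g_i\in\{0,1\}$. Here $[\partial_j,[\partial_{j+1},F]]=-\partial_{j+2}$. If $j$ and $j+1$ are actuated, induction shows that $\partial_{j+k}$ is, up to sign, a bracket of length at most $2^k$. So $\mathrm{RC}(2^L,L)$ holds, for every $N$, if each agent lies at most $L\ge1$ places after the first member of such a pair.

*An exceptional network.* Let $\dot y_1=\dot y_2=z_1+z_2$ and $\dot z_i=v_i$. Each agent is controllable when its neighbor is frozen. However, $y_1-y_2$ is conserved, so the rank condition fails. Thus "almost every" in Theorem 3 cannot be replaced by "every".

## 8 Conclusions and Future Work

Deterministic decentralized abstractions do not require full actuation, stability or weak coupling. A local rank condition suffices. It holds generically with one input per agent, and it is necessary for fine robust grids in the analytic case. Its order bounds the number of hops that a model must involve, and this bound is attained.

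These are existence and structure results. The constants are conservative, the generic order is large, and the number of cells grows like $\delta t^{-rn}$. The construction uses a common clock and an accurate model, and planning may still require a search in the composition. Shorter maneuvers, anisotropic cells and stable modes that violate the rank condition are natural next questions.

## A Appendix

**Proof of Lemma 1.** Suppose that a function depends only on the states in $\bar{\mathcal N}_i^k$. Applying $F$ gives a function of the states in $\bar{\mathcal N}_i^{k+1}$. Applying $G_{j\alpha}$ adds no dependence, and gives zero unless $j\in\bar{\mathcal N}_i^k$. The two locality claims follow by induction.

Thus only a uniform number of words of length at most $r+1$ contribute for each $i$. For a nonempty such word, $X_Ix_i$ is a sum of a uniform number of products of derivatives of the types. It is therefore uniformly bounded and Lipschitz.

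Finally, iterate the identity
$$\varphi(\mathbf x(t))=\varphi(\mathbf x(0))+\sum_b\int_0^tv_b(s)\,(X_b\varphi)(\mathbf x(s))\,ds .$$
This gives the Chen–Fliess expansion (2). Its remainder is a uniform number of integrals of bounded functions over a simplex of volume $h^{r+1}/(r+1)!$. ∎

**Proof of Lemma 2.** Write $\mathfrak l=\mathfrak l_r(\mathcal B_i^\rho)$. The signature of a team input solves
$$\dot\Sigma=\Sigma\Big(a_0+\sum_bu_bb\Big),\qquad\Sigma(0)=1,$$
where $b$ runs over the team's input letters. It evolves on the nilpotent group $\exp(\mathbb Ra_0+\mathfrak l)$. The left-invariant fields with $|u|\le v_{\max}$ generate the Lie algebra of this group.

Krener's theorem [21] states that, for a bracket-generating set of smooth fields, the points reached forward in time with finitely many switches form a set with nonempty interior. Hence the set $\mathcal R$ of signatures of piecewise constant admissible inputs, of all durations, has nonempty interior in the group. The duration of an input is the coefficient of $a_0$ in its signature.

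Let $\Gamma_h$ multiply each word $I$ by $h^{|I|}$. This is a group automorphism, and $\Sigma(u(\cdot/h))=\Gamma_h\Sigma(u)$, so it preserves $\mathcal R$. Consequently $\mathcal R$ has an interior point $\Sigma^0$ of duration one.

Choose $\varepsilon_0\le1$ so that $\Sigma^0\exp P\in\mathcal R$ for all $P\in\mathfrak l$ with $\|P\|\le\varepsilon_0$. These signatures also have duration one. If $\|Y\|\le\varepsilon_0h^r$, take $P=\Gamma_{1/h}Y$ and rescale time. This gives an input $u^i_{h,Y}$ on $[0,h]$ with signature $(\Gamma_h\Sigma^0)\exp Y$.

The element to be bounded in (3) equals
$$(\Gamma_h\Sigma^0-1)(\exp Y-1)+(\exp Y-1-Y).$$
Its norm is $O(h^{r+1})+O(h^{2r})$. The constants are uniform because only finitely many team sizes occur. ∎

**Proof of Lemma 3.** Every word of $Y\in\mathfrak l_r(\mathcal B_i^\rho)$ contains an input letter of the team. By Lemma 1, $X_Y$ vanishes outside the blocks in $\mathcal B_i^{\rho+r-1}$ and depends only on the states in $\mathcal B_i^R$. It is determined by $Y$ and by the types and ordered edges in that ball. Up to relabeling, there are finitely many such patterns.

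Fix a pattern and a point of the compact set $\prod_{j\in\mathcal B_i^R}D_j$. The rank condition gives a linear map $e\mapsto Y(e)$ with $X_{Y(e)}=\iota_ie$ at that point. By continuity, the second inequality in (4) holds in a neighborhood of it. Take a finite subcover for each pattern, and let $K\ge1$ bound the norms of the finitely many linear maps. ∎

**Proof of Theorem 4.** Write $[x]_j$ for the exponential coordinates, with weights $1=\omega_1\le\dots\le\omega_n=r$. Then $x^{-1}=-x$, and $[x\cdot y]_j$ is a polynomial that is homogeneous of weighted degree $\omega_j$. The last basis vector $Z$ is central, and $x\cdot(tZ)=x+tZ$. In this proof, $C$ and $C_0$ depend only on the group and its frame.

All drifts will have the form $f_i=\phi_iZ$ with $\phi_i$ scalar. During a step,
$$x_i(t)=x_i(0)\cdot\gamma_i(t)+\Big(\int_0^t\phi_i\Big)Z,\qquad|[\gamma_i(t)]_j|\le\sigma^{\omega_j},\qquad\sigma:=C_0v_{\max}\delta t . \tag{11}$$
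Here $\dot\gamma_i=g(\gamma_i)v_i$ with $\gamma_i(0)=0$, and the bound follows from homogeneity.

*Step 1: the network.* There are three kinds of agents.

- There are $3n$ *readers* $(k,c)$, with index $k\in\{1,\dots,n\}$ and $c\in\mathbb Z_3$.
- Each reader $b$ has an *anchor* $b^*$, with $\phi_{b^*}=0$. We put $\xi_b=x_{b^*}^{-1}\cdot x_b$.
- There are $r$ *relays* $\pi_1,\dots,\pi_r$, with $\phi_{\pi_j}=[x_{\pi_{j+1}}]_n$ for $j<r$, and $\phi_{\pi_r}=0$.

The readers have the drifts
$$\phi_{(k,c)}=[\xi_{(k,c+2)}]_n+\sum_{k'=1}^n[\xi_{(k',c+1)}]_k\quad(k<n),$$
$$\phi_{(n,c)}=[\xi_{(n,c+2)}]_n+[x_{\pi_1}]_n .$$
Part (i) holds because $g$ is bracket generating of step $r$.

A *channel* is a pair $(b,j)$ of a reader and a coordinate. Its value is $[\xi_b]_j$. Its index is $j$ if $j<n$, and is the index of $b$ if $j=n$. The construction has three properties.

- A reader of index $k$ reads at most $n+1$ channels. They all have index $k$, and none is its own.
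- Each channel $(b,j)$ is read by a reader that reads no other channel of $b$.
- Every directed path from $\pi_r$ to a reader has length at least $r$.

*Step 2: cell widths.* Suppose that a discretization as in (ii) is well posed of degree $r-1$. Let $\Lambda\ge1$ be a constant to be fixed below, and put $s=\Lambda\sigma$. For $V\ge0$, set
$$\beta_k=V+s^{\min(\omega_k,r-1)}.$$
Let $V\ge0$ be the least number with the following property:
$$|[x^{-1}\cdot y]_j|\le\beta_k \tag{12}$$
for every channel $(b,j)$ of index $k$, and all $x,y\in D_b$ in a common cell of $b$.

Then $V\le C\varepsilon_*$. We choose $\varepsilon_*$ after $\Lambda$, so we may assume that $s\le1$ and all $\beta_k\le1$.

Let $|[e]_j|\le\beta_j$ for all $j<n$, and let $\gamma,\gamma'$ obey the bound in (11). The difference $[\gamma^{-1}\cdot e\cdot\gamma']_j-[e]_j$ is homogeneous of weighted degree $\omega_j$, and each of its monomials contains a coordinate of $\gamma$ or $\gamma'$. So it involves only coordinates of $e$ of weight at most $r-1$. Substituting the bounds and expanding, we obtain
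$$\big|[\gamma^{-1}\cdot e\cdot\gamma']_j-[e]_j\big|\le C\sigma\,(V+s^{\omega_j-1}). \tag{13}$$
For $j<n$, the right-hand side is at most $C\beta_j/\Lambda$. For $j=n$ and every $k$, it is at most $C\sigma\beta_k\le C\beta_k/\Lambda$.

*Step 3: two initial states that a reader cannot distinguish.* We select readers $a\ne b$, points $x,y$ and a number $\theta$. The index of $a$ is denoted by $k$.

- If $V>0$, minimality gives a channel $(b,j)$, of some index $k$, and points $x,y\in D_b$ in a common cell with $[x^{-1}\cdot y]_j\ge\beta_k/2$. The sign is arranged by exchanging $x$ and $y$. Let $a$ be the reader of this channel, and put $\theta=0$.
- If $V=0$, let $a$ be a reader of index $k=n$, and let $b$ be any other reader. Put $x=y=0$ and
$$\theta=r!\,(s/\delta t)^{r-1}=r!\,(\Lambda C_0v_{\max})^{r-1}.$$
 For small $\varepsilon_*$ we have $\theta\le1$.

Let $z,z'\in D_a$ lie in a common cell of $a$. Consider the following initial states, with all other agents at zero.

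| | $a$ | $a^*$ | $b$ | $b^*$ | $\pi_r$ |
|---|---|---|---|---|---|
| first | $z$ | $z$ | $x$ | $x$ | $0$ |
| second | $z'$ | $z$ | $y$ | $x$ | $\theta Z$ |

They lie in admissible configurations that agree except possibly at $\pi_r$, and $\pi_r\notin\bar{\mathcal N}_a^{r-1}$. Use the same actions in both. By well-posedness, there are admissible inputs under which $a$ ends at points $z_+$ and $z_+'$ of one common cell.

*Step 4: the two points separate.* By (11), in the second run,
$$\Big|[x_{\pi_1}(t)]_n-\frac{\theta t^{r-1}}{(r-1)!}\Big|\le C\sigma^r\le\frac{C\beta_n}\Lambda . \tag{14}$$
The same estimate holds in the first run with $\theta$ replaced by zero. In particular, $|[x_{\pi_1}]_n|\le C\beta_n$ in both runs.

In either run, every reader $b'$ satisfies
$$\xi_{b'}(t)=\gamma_{b'^*}(t)^{-1}\cdot\xi_{b'}(0)\cdot\gamma_{b'}(t)+\Big(\int_0^t\phi_{b'}\Big)Z,$$
and all initial channel values obey the bounds (12).

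Let $\mu$ be the largest deviation of a channel of index $k$ from its initial value during the step. The integral term affects such a channel only when $b'$ has index $k$. In that case $|\phi_{b'}|\le C(\beta_k+\mu)$. So (13) gives
$$\mu\le C\beta_k/\Lambda+C\delta t(\beta_k+\mu).$$
For small $\delta t$, it follows that
$$\mu\le C(\Lambda^{-1}+\delta t)\beta_k. \tag{15}$$

Now compare the drifts $\phi_a$ and $\phi_a'$ in the two runs. If $V>0$, exactly one of the channels read by $a$ has different initial values, and the difference is at least $\beta_k/2$. If $V=0$, these channels all start at zero, and the leading relay term in (14) integrates to $\theta\,\delta t^r/r!=\beta_n\delta t$. In both cases, (14) and (15) give
$$\int_0^{\delta t}(\phi_a'-\phi_a)\ge\beta_k\delta t\Big(\frac12-\frac C\Lambda-C\delta t\Big).$$

By (11), and (13) with $j=n$, the inputs of $a$ can offset this by at most $C\sigma\beta_k=CC_0v_{\max}\beta_k\delta t$. Fix $\Lambda$ large and then $\varepsilon_*$ small. We conclude that
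$$[z_+^{-1}\cdot z_+']_n\ge[z^{-1}\cdot z']_n+\beta_k\delta t/4. \tag{16}$$

*Step 5: iteration.* Start with $z=z'=0$, and repeat Steps 3 and 4 with the same $a,b,x,y,\theta$. Each time, replace $(z,z')$ by $(z_+,z_+')$ and place the other agents afresh as in the table. This is allowed because Definition 1 requires a transition from every admissible configuration.

In one repetition, each of the two points moves by at most $C(v_{\max}+\beta_k)\delta t$. For small $\varepsilon_*$, both therefore stay in $D_a$ for $\lceil5/\delta t\rceil$ repetitions.

They then lie in a common cell, and (16) gives $[z^{-1}\cdot z']_n\ge5\beta_k/4$. The channel $(a,n)$ has index $k$, and $\beta_k>0$. This contradicts (12). ∎
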